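# Load balancing through price incentives with uncertain customers: substitutes and mean payoff games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider posts one discount per cell of a mobile network and wants every capacity to be respected, however the customers break ties and whichever of several preferences or trajectories they turn out to have. We determine the complexity of this pessimistic bilevel problem. When the customers regard the cells as substitutes, the safe discounts form a tropically convex set. For explicit valuations, finding one is polynomial-time equivalent to solving mean payoff games. For valuations given by oracles, it takes quasi-polynomial time. With $T$ time slots and free discounts, a rule that ignores the preferences minimizes the worst congestion within a factor $T$, and every smaller factor is as hard as mean payoff games. Finally, we classify all finite families of customer types: with bounded discounts, the problem is trivial, equivalent to mean payoff games, or NP-complete.

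## 1 Introduction

Mobile operators can relieve congestion by making data cheaper at some hours [13] or in some places. Akian, Bouhtou, Eytard and Gaubert [1] modelled this as a bilevel program. They proved that every traffic vector which a central dispatcher could impose is induced by some discounts. For one type of contract and one application, discrete convexity then gives a polynomial-time algorithm.

That result is optimistic, since the provider selects the response of every indifferent customer. Indifference is common. The discounts of [1] are shortest-path distances, which create ties, and the preferences in its experiments take only three values. The provider must also know each customer exactly. Nonlinear preferences, variable numbers of requests, and partial information on preferences and trajectories are left there as future work.

Here we allow all of these, and we ask for discounts under which no possible response overloads a cell. Tolerance of near-optimal followers is studied in [5]. Uncertainty about the follower's objective can make an easy bilevel problem NP-hard [9]. In our model the decomposition of [1] fails, but the complexity can still be determined.

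**Main results.**

1. For substitutes customers, finding safe discounts is polynomial-time equivalent to solving mean payoff games, and it takes quasi-polynomial time even with oracle valuations. Bounds on discounts and common prices for several cells are allowed (Theorems 3–5).
2. With $T$ time slots and free discounts, the worst congestion can be approximated within a factor $T$ without reading the preferences. For every $T\ge2$, any better ratio is as hard as mean payoff games, already for the customers of [1] (Theorems 2 and 5).
3. Substitutability is the exact boundary. With bounded discounts, adding any one type of customer that violates it to those of [1] makes the problem NP-complete (Theorem 6).

Hsu et al. [14] introduced the worst-case over-demand that we use. They bounded it by one at minimal Walrasian prices for certain generic valuations. Paes Leme and Wong [19] compute prices that remove all ties when the optimal allocation is unique. Both works assume known valuations and do not decide whether an arbitrary instance has safe prices.

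Two special cases of our problem are known in other language. With unit capacities, one request per customer, known preferences and free discounts, it asks whether a matrix has full tropical row rank. That question is equivalent to mean payoff games by Akian, Gaubert and Guterman [2] and Grigoriev and Podolskii [11]; see [3] for a metric variant. With two options per customer and zero preferences, it asks for an acyclic orientation with bounded indegrees, which a greedy algorithm finds [7, 8]. Thus hardness of the exact problem is not new in itself. The contributions are the algorithms for general substitutes customers, the approximation threshold, and the classification.

Our approach joins the monotonicity behind ascending auctions [15] to the correspondence between tropical cones and games [2]. The classification uses the edge directions of Baldwin and Klemperer [4]. It is a computational counterpart of the maximal domain theorem of Gul and Stacchetti [12].

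Section 2 sets up the model and Section 3 describes the safe discounts. Section 4 gives the approximation algorithm. Section 5 gives the exact algorithms and the matching hardness result. Section 6 treats arbitrary customers.

## 2 A pessimistic bilevel model

A *cell* $i\in[n]$ is a pair formed by a time slot and a location. It has a capacity $C_i\in\mathbb N$ and a discount $y_i$. A *valuation* is a map $v:\{0,1\}^n\to\mathbb Z\cup\{-\infty\}$ whose domain $\operatorname{dom}v=\{v>-\infty\}$ is nonempty. Rational data are reduced to integer data by scaling.

The customers of [1] are *linear*. They have $v(u)=\langle\rho,u\rangle$ on the bundles made of exactly $R\ge1$ cells from an allowed set. The allowed cells lie on the customer's trajectory, hence in distinct time slots.

Each customer $k\in[K]$ now has a finite nonempty set $V_k$ of valuations, called *scenarios*, and a tolerance $\varepsilon_k\in\mathbb N$. Scenarios may differ in preferences, trajectory and number of requests.

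**Problem 1 (Low level).** A *response* of customer $k$ to $y$ is any bundle $u$ such that, for some $v\in V_k$,
$$v(u)+\langle y,u\rangle\ \ge\ \max_{u'}\big(v(u')+\langle y,u'\rangle\big)-\varepsilon_k .$$

The *peak load* $\overline N_i(y)$ is the number of customers having a response with $u_i=1$. It is the largest load that cell $i$ can receive. We call $y$ *safe* if $\overline N_i(y)\le C_i$ for all $i$.

Put $y_0=0$. The permitted discounts form a set
$$Y=\{y:\ y_i\le y_j+c_{ij}\ \text{ for }(i,j)\in E\},\qquad E\subset\{0,\dots,n\}^2,\quad c_{ij}\in\mathbb Z .$$
This covers nonnegativity, upper bounds, and discounts depending only on time or only on location.

**Problem 2 (High level).** Find a safe $y\in Y$, or report that none exists.

Given nonincreasing satisfaction functions $s_i$, one maximizes the guaranteed satisfaction $\min_i s_i(\overline N_i(y))$ by solving Problem 2 for each of its at most $n(K+1)$ possible values. When the capacities are positive, the same applies to minimizing the *congestion*
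$$\kappa(y)=\max_i\overline N_i(y)/C_i .$$
We do not treat sums of convex costs, which are NP-hard to minimize already over acyclic orientations [7, 8].

Let $e_i$ be the $i$th unit vector, and let $e_0=0$. A valuation is *substitutes* if, for all $u,u'\in\operatorname{dom}v$ and all $i$ with $u_i>u'_i$, there is an index $j$, either $0$ or with $u_j<u'_j$, such that
$$v(u)+v(u')\le v(u-e_i+e_j)+v(u'+e_i-e_j).\tag{1}$$
This is $M^\natural$-concavity [17], the exchange form of gross substitutability [10]. Linear customers satisfy it. So do customers with an additional concave utility for a variable number of requests.

*All scenarios are substitutes until Section 6.* We write $m=n+1$. The integer $W\ge1$ bounds all finite $|v(u)|$, all $\varepsilon_k$ and all $|c_{ij}|$.

**Example 1.** Take three cells of capacity one, indexed modulo 3. Customer $k$ makes one request. He has preference $0$ for cell $k$, preference $w_k$ for cell $k+1$, and tolerance $\varepsilon$. In the optimistic model the load $(1,1,1)$ is always feasible. A safe vector must make all three customers turn the same way, each by a margin larger than $\varepsilon$. It exists exactly when $|w_1+w_2+w_3|>3\varepsilon$. Unlike in [1], feasibility depends on the preferences.

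## 3 A tropical description of the safe discounts

### 3.1 Thresholds

For a valuation $v$, let $A_i(y)$ and $B_i(y)$ be the maxima of $v(u)+\langle y,u\rangle$ over the bundles with $u_i=1$ and with $u_i=0$, respectively. Define
$$\theta_i^v(y)=y_i+B_i(y)-A_i(y)\in[-\infty,+\infty].$$
Some $\varepsilon$-optimal bundle uses cell $i$ if and only if $y_i\ge\theta^v_i(y)-\varepsilon$.

**Lemma 1.** *If $v$ is substitutes, then*
$$\theta_i^v(y)=\min_{u\in\operatorname{dom}v,\ u_i=1}\ \ \max_{j=0\text{ or }u_j=0}\ \big[v(u-e_i+e_j)-v(u)+y_j\big].\tag{2}$$

*Proof.* If $A_i=-\infty$, both sides are $+\infty$. If $B_i=-\infty$, both are $-\infty$. Assume that both are finite.

Let $u$ attain $A_i$. Every bundle $u-e_i+e_j$ in (2) avoids $i$, so each bracket is at most $y_i+B_i-A_i$. The right-hand side is therefore at most $\theta_i^v(y)$.

Now take any $u\in\operatorname{dom}v$ with $u_i=1$, and let $u'$ attain $B_i$. The index $j$ given by (1) satisfies
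$$v(u-e_i+e_j)-v(u)\ \ge\ v(u')-v(u'+e_i-e_j)\ \ge\ B_i-A_i+y_i-y_j ,$$
because $u'+e_i-e_j$ uses $i$. This is the reverse inequality. ∎

From now on, a vector $(y_0,\dots,y_n)\in\mathbb R^m$ stands for the discounts $y_i-y_0$. A *min-max function* is built with $\min$ and $\max$ from the constants $\pm\infty$ and from terms $y_j+c$ with $c\in\mathbb Z$. It is nondecreasing, and it commutes with adding a constant to all coordinates. Define
$$\tau_{ki}(y)=\min_{v\in V_k}\theta_i^v(y)-\varepsilon_k,\qquad \Phi_i(y)=\min_{X\subset[K],\ |X|=C_i+1}\ \max_{k\in X}\tau_{ki}(y),\tag{3}$$
and $\Phi_0=+\infty$. By Lemma 1, these are min-max functions whose finite constants have absolute value at most $3W$.

**Proposition 1.** *We have $\overline N_i(y)\le C_i$ if and only if $y_i<\Phi_i(y)$. The safe elements of $Y$ form a tropical cone: if $y$ and $y'$ belong to it, so does $\max(y+\alpha,y'+\beta)$ for all real $\alpha,\beta$.*

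*Proof.* Customer $k$ is counted in $\overline N_i(y)$ exactly when $\tau_{ki}(y)\le y_i$. This gives the first assertion.

Let $z=\max(y+\alpha,y'+\beta)$, and suppose for instance that $z_i=y_i+\alpha$. Then $z_i<\Phi_i(y+\alpha)\le\Phi_i(z)$. Also $z_i\le y_j+\alpha+c_{ij}\le z_j+c_{ij}$ for $(i,j)\in E$. ∎

In particular, if discounts are bounded above and $Y$ contains a safe integer vector, it contains a greatest one. Every customer weakly prefers it to all the others.

We shall use the following standard rounding argument several times.

**Lemma 2.** *Let $p\in\mathbb R^m$ and $0\le\eta<1/m$. There is $x\in\mathbb Z^m$, computable in polynomial time for rational data, such that for all $i,j$ and all integers $c$,*
$$p_i\le p_j+c+\eta\quad\Longrightarrow\quad x_i\le x_j+c .$$

*Proof.* For each $j$, the numbers $\beta$ with $\lfloor p_j+\beta+\eta\rfloor\ne\lfloor p_j+\beta\rfloor$ form an arc of length $\eta$ modulo 1. Choose $\beta$ outside these $m$ arcs and set $x=\lfloor p+\beta\rfloor$. ∎

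An inequality between a coordinate and a min-max function is a positive Boolean combination of inequalities between two coordinates. We call the latter its *atoms*. Lemma 2 thus removes an additive error $\eta$ from any system of such inequalities.

### 3.2 Obstruction theorem

The next result replaces the Minkowski sum criterion of [1]. It is a form of the Collatz–Wielandt duality used in [2].

**Theorem 1.** *Let $Y=\mathbb R^n$. Exactly one of the following holds.*

1. *A safe vector exists.*
2. *There are a nonempty set $S\subset[n]$ and $x\in\mathbb Z^S$ such that every $y$ which differs from $x$ by a constant on $S$ satisfies $\overline N_i(y)>C_i$ for all $i\in S$.*

*Proof.* Suppose that $z$ is safe and that assertion 2 holds. Translate $x$ so that $x\ge z$ on $S$, with equality at some $i$. Let $y$ equal $x$ on $S$ and $z$ elsewhere. Then $y_i=z_i<\Phi_i(z)\le\Phi_i(y)$, a contradiction.

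Suppose now that no vector is safe. Start from $y=0$, and repeatedly lower by $\eta=1/(2m)$ a coordinate with $y_i\ge\Phi_i(y)$. This never stops. By monotonicity, a coordinate that has been lowered once satisfies $\Phi_i(y)\le y_i+\eta$ ever after.

Let $S$ be the set of cells lowered infinitely often. At a late enough step, all atoms $y_j+c\le y_i+\eta$ with $i\in S$ and $j\notin S$ are false. The inequalities $\Phi_i(y)\le y_i+\eta$ for $i\in S$ then follow from atoms involving only $S$. Lemma 2 gives $x\in\mathbb Z^S$ such that $\Phi_i(y')\le y'_i$ for all $i\in S$ and all $y'\in\mathbb R^m$ extending $x$. Since $y'_0$ is arbitrary, this is assertion 2. ∎

## 4 A first algorithm

The *route* of a customer is the set of cells used by the feasible bundles of his scenarios. With $T$ time slots and a known trajectory, it has at most $T$ cells. A customer is *captive* of $S\subset[n]$ if, in some scenario, every feasible bundle meets $S$. The following rule adapts the greedy ordering used for acyclic orientations [7, 8].

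**Algorithm 1.** Start with $S=[n]$. For $r=1,\dots,n$:

1. Find $i\in S$ lying on the routes of at most $TC_i$ captives of $S$. If there is none, report failure.
2. Set $y_i=-4Wr$ and remove $i$ from $S$.

**Theorem 2.** *Suppose that $Y=\mathbb R^n$ and that all routes have at most $T$ cells. If Algorithm 1 fails, no vector is safe. Otherwise its output satisfies $\overline N_i(y)\le TC_i$ for all $i$.*

*Proof.* If the algorithm fails at $S$, double counting shows that $S$ has more than $\sum_{i\in S}C_i$ captives. Whatever the discounts, each captive contributes to the peak load of some cell of $S$. So no vector is safe.

Otherwise, consider the step at which $i$ is removed from $S$, and a customer $k$ who is not captive of $S$. Each $v\in V_k$ has a feasible bundle $u'$ avoiding $S$. For every feasible $u$ using $i$, (1) gives $j\notin S$, possibly $j=0$, such that $u-e_i+e_j$ is feasible. Since $y_j\ge y_i+4W$, Lemma 1 yields
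$$\theta_i^v(y)\ge y_i+2W>y_i+\varepsilon_k .$$
Hence only captives of $S$ contribute to $\overline N_i(y)$. ∎

The algorithm depends only on the domains of the valuations and on $W$. Running it with capacities $\lfloor\kappa C_i\rfloor$, for the possible values of $\kappa$ in increasing order, minimizes the congestion within a factor $T$. When the numbers of requests are fixed, adding a constant makes the discounts nonnegative and changes no response.

## 5 Exact algorithms and mean payoff games

In a *mean payoff game*, two players move a token on a graph with integer arc weights. One must decide whether the first player can guarantee a nonnegative long-run average weight. We use two known facts.

* Solving these games is polynomial-time equivalent to deciding whether a *max-atom system* has a real solution [2, 6, 16]. Such a system consists of inequalities
$$x_a\le\max(x_{b_1}+w_1,\ x_{b_2}+w_2),\qquad w_1,w_2\in\mathbb Z.\tag{4}$$
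* The problem is in NP ∩ coNP [22], and an instance of bit size $\ell$ can be solved in time $2^{O(\log^2\ell)}$ [18].

A solvable system (4) has an integer solution of polynomial bit size. One can be found from the decision problem by binary search on the differences of the variables.

### 5.1 Reduction to a game

For $0\le i\le n$, define the min-max function
$$\Psi_i(z)=\min\Big(m\,\Phi_i(z/m)-1,\ \min_{j:(i,j)\in E}(z_j+mc_{ij})\Big),$$
and put $D=4m^2W$.

**Lemma 3.** *If $z\le\Psi(z)$, then $z/m$ is a safe element of $Y$. If $Y$ has a safe element, then $z\le\Psi(z)$ has an integer solution in $[-D,0]^m$.*

*Proof.* The first assertion follows from Proposition 1.

Let $y\in Y$ be safe. Collect the atoms $y_i<y_j+c$ of the inequalities $y_i<\Phi_i(y)$ that are true at $y$, together with the inequalities defining $Y$. In this system of difference constraints, every cycle has nonnegative weight. A cycle containing a strict atom has weight at least 1.

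Replace each strict atom by $z_i\le z_j+mc-1$, and each other inequality by $z_i\le z_j+mc_{ij}$. An elementary cycle has at most $m$ arcs, so no negative cycle appears. Shortest paths give an integer solution in $[-D,0]^m$, and it satisfies $z\le\Psi(z)$. ∎

**Theorem 3.** *If each scenario is linear, or is given by the list of its feasible bundles and their values, then Problem 2 reduces in polynomial time to mean payoff games.*

*Proof.* We first build a circuit of polynomial size for $\Psi$, whose gates take a minimum, take a maximum, or add an integer.

Order statistics have such circuits. Indeed, the $a$th smallest of $t_1,\dots,t_b$ satisfies
$$O_{a,b}=\min\big(O_{a,b-1},\ \max(O_{a-1,b-1},t_b)\big),$$
with $O_{0,b}=-\infty$, and $O_{a,0}=+\infty$ for $a\ge1$.

For a listed valuation, (2) has polynomial size. For a linear one and an allowed cell $i$, the number $\theta_i^v(y)+\rho(i)$ is the $R$th largest of the $\rho(j)+y_j$ over the other allowed cells. Finally, $\Phi_i$ is the $(C_i+1)$th smallest of the $\tau_{ki}$. This gives the circuit.

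Propagate the constants $\pm\infty$. If some $\Psi_i$ equals $-\infty$, the instance is infeasible. Otherwise introduce one variable per remaining gate, and require it to be at most the result of the gate's operation on its input variables. Require each $z_i$ to be at most its output variable. These constraints have the form (4), a minimum gate giving two of them.

If $z\le\Psi(z)$, the true values of the gates solve this system. Conversely, in any solution each variable is at most the true value of its gate, by induction. Hence $z\le\Psi(z)$. Lemma 3 concludes the proof. ∎

### 5.2 Valuations given by oracles

Suppose now that each scenario is given by a value oracle and one feasible bundle, and that $W$ is known. A substitutes valuation plus a linear function can then be maximized in polynomial time [17, Ch. 10]. Making $y_i$ very large or very small yields $A_i$ and $B_i$. Thus $\Psi$ can be evaluated in polynomial time.

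We use the result of [21]: a fixed point of an order-preserving self-map of $\{1,\dots,N\}^m$, given by an oracle, can be found in time quasi-polynomial in $m$ and $\log N$. That algorithm returns an arbitrary fixed point, so we construct a map for which every fixed point settles the problem. Approximate fixed points suffice, so sup-norm methods such as [20] can also be used.

**Theorem 4.** *With oracle valuations, Problem 2 can be solved in quasi-polynomial time. It can also be solved with $O(n^4W)$ evaluations of $\Psi$. Both possible answers have certificates that can be checked in polynomial time using the oracles.*

*Proof.* Let $\eta=1/(2m)$, and define on the cube $[-D-1,0]^m$ the map
$$H_i(p)=\max\big(-D-1,\ \min(0,\Psi_i(p)+\eta)\big).$$
It preserves the order and the grid of step $\eta$, and it is nonexpansive in the sup norm. Let $p$ satisfy $\|H(p)-p\|_\infty\le\eta/2$.

Suppose first that $p_i\ge-D-\frac12$ for all $i$. Then $H_i(p)>-D-1$, so $p\le\Psi(p)+3\eta/2$. Since $3\eta/2<1/m$, Lemma 2 gives $z\le\Psi(z)$. By Lemma 3, $z/m$ solves Problem 2.

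Suppose next that some coordinate of $p$ is smaller than $-D-\frac12$. We claim that the instance is infeasible. Otherwise take $z$ as in Lemma 3, and let $i$ attain $\mu=\max_j(z_j-p_j)>\frac12$. Then $p_i<-\frac12$ and
$$\Psi_i(p)\ge\Psi_i(z)-\mu\ge z_i-\mu=p_i .$$
It follows that $H_i(p)\ge p_i+\eta$, a contradiction.

Any fixed point on the grid therefore certifies the answer. One is found by [21]. One is also reached by iterating $H$ from $0$, in at most $m(D+1)/\eta$ steps. ∎

For preferences with a bounded range, as in the experiments of [1], the second bound is polynomial.

### 5.3 Sharpness of the factor $T$

**Theorem 5.** *Fix $T\ge2$ and $0<\gamma\le1$. From a max-atom system one can construct in polynomial time an instance with $T$ time slots, positive capacities and $Y=\mathbb R^n_+$, in which each customer is linear with one request, one scenario and zero tolerance, such that:*

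1. *if the system is solvable, some vector is safe;*
2. *if it is not, then $\kappa(y)>T-\gamma$ for every $y$.*

A crowd larger than the capacity of a cell can be used to force an inequality between two discounts. However, the cell receiving that crowd needs a larger capacity, which seems to prevent cyclic systems. We overcome this with a *funnel*, a chain of cells which transmits an inequality while its capacities slowly decrease.

*Proof.* Let the system have $\nu$ variables and $P\ge1$ inequalities. Replace each constant $w$ by $(\nu+1)w+1$, and make all inequalities strict. A solution of the old system, multiplied by $\nu+1$, solves the new one. The converse follows from Lemma 2. We may therefore work with inequalities
$$x_a<\max(x_{b_1}+w_1,\ x_{b_2}+w_2).\tag{5}$$

Set
$$h=\lceil T^2/\gamma\rceil,\qquad q=T^2(h+T),\qquad Q=hq,\qquad M=2PTQ,\qquad L=TM .$$
A *group* consists of identical customers. Their preferences are zero unless stated otherwise. A group contributes its whole size to the peak load of each of its best options.

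*Funnels.* For each variable $a$, create cells $a^0,\dots,a^{L+1}$, with $a^r$ in time slot $1+(r\bmod T)$. For $1\le r\le L+1$, create a group $G_r$ whose options are the cells $a^s$ with $\max(0,r-T+1)\le s\le r$. Its size is
$$g_r=h+L-r\quad(r\le L),\qquad g_{L+1}=T(h+T).$$
The capacity of $a^0$ is $M$, and that of $a^r$ is $g_r$ for $r\ge1$.

*Inequalities.* For each inequality (5), create cells $o,o_1,o_2$ in slots $1$, $2$ and $\min(3,T)$. Give $o_1$ and $o_2$ capacity $Q$. Add the following groups.

* One group of size $q$ has options $a^{L+1}$ and $o$.
* For $s=1,2$, one group of size $TQ$ has options $o_s$ and $b_s^0$, with preference $w_s$ for $b_s^0$.
* If $T\ge3$, one group of size $Q$ has options $o,o_1,o_2$, and $o$ has capacity $q$.
* If $T=2$, two groups of size $Q$ have options $\{o,o_1\}$ and $\{o,o_2\}$, and $o$ has capacity $Q+q$.

Give each cell its own location. The cells $a^0$ lie in slot 1 and the cells $a^{L+1}$ in slot 2. So the options of every group lie in distinct slots and can be placed on a trajectory. The instance has polynomial size.

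*Proof of assertion 2.* Suppose that $\kappa(y)\le T-\gamma$. We claim that the largest discount of a funnel is attained only at its last cell. Suppose it is attained at $a^r$ with $r\le L$.

* If $r=0$, the peak load is at least $g_1\ge TM$.
* If $1\le r\le L-T+1$, it is at least $g_r+\dots+g_{r+T-1}=Tg_r-\binom T2$. This exceeds $(T-\gamma)g_r$, because $\gamma g_r\ge T^2$.
* If $L-T+2\le r\le L$, it is at least $g_{L+1}>Tg_r$.

Each case is a contradiction. Hence $y(a^0)<y(a^{L+1})$.

Since $q=Tg_{L+1}$, the group of size $q$ forces $y(a^{L+1})<y(o)$. The groups of size $TQ$ force $y(o_s)<y(b_s^0)+w_s$.

Suppose that $y(o)\ge\max(y(o_1),y(o_2))$. For $T\ge3$, the peak load of $o$ is then at least $Q\ge Tq$. For $T=2$, it is at least $2Q>(2-\gamma)(Q+q)$. Both are impossible. Altogether,
$$y(a^0)<y(a^{L+1})<y(o)<\max_s y(o_s)<\max_s\big(y(b_s^0)+w_s\big).$$
So $x_a=y(a^0)$ solves (5).

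*Proof of assertion 1.* Let $x$ solve all the inequalities (5) with slack larger than $3\delta>0$. Let the discounts increase strictly along the funnel of $a$, from $x_a$ to $x_a+\delta$. Then each $G_r$ chooses $a^r$ and fills it exactly.

For each inequality, choose $s$ with $x_a+3\delta<x_{b_s}+w_s$. Set $y(o)=x_a+2\delta$ and $y(o_s)=x_a+3\delta$. Make the discount of $o_{3-s}$ so low that nobody chooses it. Then $o_s$ receives $Q$ customers. The cell $o$ receives $q$ if $T\ge3$, and $Q+q$ if $T=2$. The first cell of each funnel receives at most $2PTQ=M$.

All responses are unique and all capacities are respected. Adding a constant makes $y$ nonnegative. ∎

Theorems 3 and 5 give the equivalence with mean payoff games. They also show that a polynomial algorithm with any fixed ratio below $T$, even for the customers of [1], would solve exactly all the instances of Theorem 3.

### 5.4 A particular case: optimistic time-dependent pricing

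The same games appear in the optimistic model of [1] once the tariff is constrained.

**Proposition 2.** *For linear customers with known preferences, deciding whether some $y\in Y$ admits optimal bundles with $\sum_k u_k\le C$ is polynomial-time equivalent to mean payoff games. It remains so with two locations and discounts depending only on time.*

*Proof.* For hardness, remove repeated variables within each inequality (4) in the obvious way. Take one time slot per variable, one location of capacity $0$, and one of capacity $K$. Each inequality becomes a customer with one request. He is at the first location at time $a$, with preference $0$, and at the second at times $b_s$, with preferences $w_s$. He has an optimal choice at the second location exactly when (4) holds.

For the other direction, take integer preferences. Put $\xi_k(i)=2^{-(kn+i)}$ and $\delta=1/(2m^2)$. Replace $\rho_k$ by $\rho_k+\delta\xi_k$, and $c_{ij}$ by $c_{ij}+1/(2m)$. We show that the perturbed instance has a safe vector exactly when the original one is optimistically feasible. Theorem 3 then applies.

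As in [1], a bundle $u_k$ is optimal for the original preferences exactly when
$$y_j\le y_i+\rho_k(i)-\rho_k(j)\tag{6}$$
for all allowed $i,j$ with $u_k(i)=1$ and $u_k(j)=0$. A safe vector of the perturbed instance, with any of its responses, satisfies (6) and the constraints of $Y$ up to $1/(2m)$. Lemma 2 removes this error.

Conversely, take an optimistic solution. By Lemma 2 we may assume that $y$ is integer. Among the families of optimal bundles with the same sum, choose the one maximizing $\sum_k\langle\xi_k,u_k\rangle$. It is unique, by the choice of $\xi$.

For each equality in (6), draw an arc $i\to j$ of weight $\xi_k(i)-\xi_k(j)$. Exchanging along an elementary cycle gives another optimal family with the same sum, so every cycle has positive weight. Hence some $z\in[-n,0]^n$ satisfies $z_j<z_i+\xi_k(i)-\xi_k(j)$ on all arcs. The other inequalities (6) have slack at least 1. Therefore $y+\delta z$ is permitted in the perturbed instance and makes each $u_k$ the unique response. ∎

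## 6 The general classification

We now drop the substitutes assumption. Fix a finite set $\Gamma$ of valuations, each defined on some cube $\{0,1\}^r$. A *$\Gamma$-customer* is obtained by placing a member of $\Gamma$ on distinct cells and adding a rational linear term $\langle\rho,u\rangle$. Let $\mathrm{SAFE}(\Gamma)$ be the decision version of Problem 2 for $\Gamma$-customers with one scenario and zero tolerance, where $Y$ is a rational box $\underline y\le y\le\overline y$.

An *edge* of $v$ is a pair $\{u,u'\}$ which is exactly the set of maximizers of $v+\langle p,\cdot\rangle$ for some $p$. It is a *substitution edge* if $u-u'$ has two nonzero entries of opposite signs. It is a *complementarity edge* if $u-u'$ has two nonzero entries of the same sign. An edge can be of both kinds. A valuation is substitutes if and only if it has no complementarity edge; see [4], [10] and [17, Th. 6.30].

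**Theorem 6.**

1. *If $\Gamma$ has no substitution edge, an instance is feasible exactly when $\underline y$ is safe.*
2. *If $\Gamma$ has a substitution edge and no complementarity edge, $\mathrm{SAFE}(\Gamma)$ is polynomial-time equivalent to mean payoff games.*
3. *If $\Gamma$ has edges of both kinds, $\mathrm{SAFE}(\Gamma)$ is NP-complete.*

*Proof.* 1. Let $u$ be optimal for a customer at $\underline y$, and let $y\ge\underline y$. Since $u$ is a vertex of the cube, it is the unique optimum on an open set accumulating at $\underline y$. Choose $p$ in that set, and choose $p'>p$ so close to $y$ that its optimal bundles are optimal at $y$.

No three vertices of the cube are collinear. So, for generic $p$ and $p'$, the optimal bundle changes only through edges along the segment $[p,p']$. Each change has a positive scalar product with $p'-p$, and its nonzero entries have one sign. It is thus nonnegative. Hence some bundle containing $u$ is optimal at $y$, and $\overline N(y)\ge\overline N(\underline y)$.

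2. Membership follows from Theorem 3. For hardness, take a substitution edge $\{u,u'\}$ with $u_i>u'_i$ and $u_j<u'_j$, attained at a rational $p$. For some rational $\sigma>0$, only $u$ and $u'$ can be optimal within sup distance $2\sigma$ of $p$.

Place $i$ on a cell $a$ and $j$ on a cell $b$. Place the other coordinates on private cells of capacity one, with discounts fixed at $0$. Take $\rho=p+we_j$. When $|y_a|,|y_b|,|w|\le\sigma$, the utility of $u$ minus that of $u'$ is $y_a-y_b-w$. On the cells $a$ and $b$, this customer therefore behaves as a linear customer with one request and preferences $0$ and $w$.

For $T=2$, all the customers of Theorem 5 have this form. By Lemma 3, if that instance is feasible, it has a safe vector with $|y_i|\le4mW$. Multiply its preferences by $\sigma/(4mW)$, restrict its discounts to $[-\sigma,\sigma]$, and replace its customers as above.

3. For membership in NP, guess the set of optimal bundles of each customer, check the capacities, and test the guess by linear programming.

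For hardness, apply the same placement, with $w=0$, to a complementarity edge with $u_i>u'_i$ and $u_j>u'_j$. The resulting customer contributes to the peak load of $a$ exactly when $y_a+y_b\ge0$. Take $\sigma$ small enough for both edges.

Given a 3-SAT formula, create for each variable a cell $b$ of capacity $K$ with $y_b\in[-\sigma,\sigma]$. For each clause, create a cell $a$ of capacity 2 with $y_a=0$. Represent a positive literal by a substitution customer on $(a,b)$ with $w=0$, and a negative literal by a complementarity customer. The first avoids $a$ exactly when $y_b>0$, and the second exactly when $y_b<0$. A safe vector therefore exists if and only if the formula is satisfiable. ∎

For example, a session occupying two consecutive slots out of four has the edge $\{1100,0011\}$, which is of both kinds. This type alone makes the problem NP-complete.

The general model of [1] also has several contracts. With a common discount vector they cause no difficulty. Each cell may accept any family of sets of customers that is closed under taking subsets and has a membership oracle. This includes weighted loads and satisfaction thresholds depending on the contract. In (3), let $X$ range over the rejected sets. Then $\Phi_i$ is still a min-max function and is evaluated by sorting the $\tau_{ki}$, so the proof of Theorem 4 is unchanged. Separate discount vectors behave differently.

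**Proposition 3.** *With two contracts, each having its own bounded discount vector, deciding whether safe discounts exist is NP-hard for linear customers.*

*Proof.* Use the variable cells $b$ and clause cells $a$ above, with both discounts of $a$ fixed at $0$. Each literal gives a customer with one request and zero preferences on $\{a,b\}$. He has contract 1 if the literal is positive, and contract 2 otherwise.

Add similar customers choosing between $b$ and a cell of large capacity with discounts fixed at $0$, until $b$ is an option for exactly $d\ge1$ customers of each contract. Give $b$ capacity $d$. This capacity is respected exactly when one of the two discounts of $b$ is negative. That of a clause cell is respected exactly when one of its literals has a positive discount. These conditions can all be met if and only if the formula is satisfiable. ∎

## 7 Conclusion

When the provider cannot select the customers' responses, the discrete convexity of the traffic vectors gives way to the tropical convexity of the discounts. This structure persists under nonlinear substitutes preferences, variable demand, uncertain trajectories and tariff constraints. It makes safe pricing equivalent to mean payoff games, so any progress on those games transfers directly to the pricing problem.

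Two questions remain. We have not reduced the oracle case of Theorem 4 to explicit mean payoff games. We have also left aside the provider's profit, which our monotonicity argument does not control.
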